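# On Sketching Even Schatten Norms to High Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

For an even integer $p\ge4$, a constant-factor approximation to the Schatten $p$-norm of an $n\times n$ matrix is known to take $\Theta(n^{2-4/p})$ linear measurements. For relative error $\varepsilon$ and failure probability $\delta$, the best known bound comes from repeating the sketch of Li, Nguyễn and Woodruff (SODA, 2014) about $K=\varepsilon^{-2}\ln(1/\delta)$ times. We determine the optimal dimension up to a factor depending only on $p$:

1. For bilinear sketches it is $\Theta(\min\{n^2,\ n^{2-4/p}K^{2/p}+K^2\})$.

2. For general linear sketches it is $\Theta(\min\{n^2,\ n^{2-4/p}K^{2/p}+n^{1-2/p}K\})$, whenever $\delta\ge\exp(-n^{1-2/p})$.

3. The second formula also holds for every integer $p\ge3$ if the input is positive semidefinite.

The two models have the same complexity at constant accuracy, but are polynomially separated at high accuracy. For $\varepsilon=n^{-1/2}$ and constant $\delta$, a bilinear sketch needs $\Omega(n^2)$ entries, while $O(n^{2-2/p})$ general measurements suffice.

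## 1 Introduction

A linear sketch replaces a matrix by a few random linear functions of its entries. Such a summary can be maintained under additive updates and merged across machines. We ask how large it must be to approximate the Schatten norm $\|A\|_p=(\sum_i\sigma_i^p)^{1/p}$, where the $\sigma_i$ are the singular values of $A\in\mathbb R^{n\times n}$.

Among finite $p>0$, only the even integers admit sketches that are polynomially smaller than the matrix [18]. For these exponents the dependence on $n$ is understood, but the price of accuracy has remained open. For example, the known bound for $p=4$ saves nothing once $\varepsilon\le n^{-1/2}$. We show that compression remains possible down to $\varepsilon\approx n^{-3/4}$, and no further.

**Sketching Model.** We use the two models of Li, Nguyễn and Woodruff [10]. A *bilinear sketch* stores $SAT$ for random $S\in\mathbb R^{r\times n}$ and $T\in\mathbb R^{n\times s}$, and has dimension $rs$. A *general linear sketch* of dimension $k$ stores the image of $A$ under a random linear map $\mathbb R^{n\times n}\to\mathbb R^k$. Either one is an *$(\varepsilon,\delta)$-sketch* if, for each fixed $A$, it yields a number in $(1\pm\varepsilon)\|A\|_p$ with probability at least $1-\delta$. Both models count real numbers rather than bits.

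Throughout, $0<\varepsilon\le1/2$, $0<\delta\le1/4$, and
$$m=n^{1-2/p},\qquad \ell=\ln(1/\delta),\qquad K=\ell/\varepsilon^2 .$$

**Previous Results.** For constant $\delta$, Theorems 4.1 and F.1 of [10] give dimension $O(m^2\varepsilon^{-2})$ for even $p$, and for odd $p$ on positive semidefinite (PSD) inputs; see also the journal version [11]. Taking medians gives $O(m^2K)$. Braverman et al. [2] obtained the same dimension with a simpler and faster estimator.

A lower bound of $\Omega(m^2)$ was proved for bilinear sketches in [10], and for general sketches by Li and Woodruff [12]. Applied to a weaker spike, Theorem 4 of [12] also accounts for the constant-$\delta$ term $m^2\varepsilon^{-4/p}$ in our lower bound. The vector bound of Ganguly and Woodruff [4] gives $\Omega(\min\{n,mK\})$ through diagonal matrices.

Recently Yang [18] showed that every non-even $p$ requires $n^{2-o(1)}$ measurements. His classification is for fixed $\varepsilon$, and for even $p$ it rests on the bounds above.

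**Our Results.** We improve both the upper and the lower bounds until they meet.

**Theorem 1.1.** *Let $p\ge4$ be an even integer. The implied constants below depend only on $p$.*

*(a) The least dimension of a bilinear $(\varepsilon,\delta)$-sketch is $\Theta(\min\{n^2,\ m^2K^{2/p}+K^2\})$.*

*(b) If $\delta\ge e^{-m}$, the least dimension of a general linear $(\varepsilon,\delta)$-sketch is*
$$\Theta(\min\{n^2,\ m^2K^{2/p}+mK\}).$$
*The same holds for every integer $p\ge3$ when the input is promised to be PSD.*

| Model | Earlier lower bounds | Earlier upper bound | This paper |
|---|---|---|---|
| Bilinear | $\Omega(m^2)$ [10] | $O(m^2\varepsilon^{-2})$ for constant $\delta$ [10] | $\Theta(m^2K^{2/p}+K^2)$ |
| General | $\Omega(m^2)$ [12], $\Omega(\min\{n,mK\})$ [4] | $O(m^2K)$ [10, 2] | $\Theta(m^2K^{2/p}+mK)$ |

Table 1: Sketching dimension for even $p\ge4$. Every entry is capped at $n^2$. The last entry assumes $\delta\ge e^{-m}$.

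In (b), the first term dominates for $K\le n$ and the second for $K\ge n$. The lower bound in (b) holds for every real $p>2$ and every $\delta\ge e^{-n}$. Both algorithms run in polynomial time. Part (a) follows from Theorems 3.3 and 4.1, and part (b) from Theorems 5.2 and 6.1.

**Our Techniques for Lower Bounds.** As in [10, 12], we hide random rank-one spikes in Gaussian noise. For the term $m^2K^{2/p}$ we plant about $\sqrt\ell$ spikes, each slightly too weak to be detected. If an event has probability $e^{-h}$, we show that one more spike increases $\sqrt{1+h}$ by at most a small constant.

The proof combines the truncated second moment of [12] with a convexity argument that Talagrand used for lower tails of partition functions [15]. Adding the spikes one at a time follows the pattern of group privacy [3]. The term $mK$ comes from estimating the height of one strong spike, a matrix analogue of [4]. The term $K^2$ comes from bounding $r$ and $s$ separately; a similar squaring occurs in [9].

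**Our Algorithms.** The estimator of [2], a decoupled form of the cycle count of [10], uses $t\times t$ Gaussian sketches. Its relative variance is $O(1/t+(m/t)^p)$ for $t\ge m$; related variance calculations appear in [2, 8]. We prove the corresponding bound for high moments, which settles the bilinear model.

The two variance terms favor different sketches. Large eigenvalues cause the term $1/t$, which is best reduced by many small blocks. Small eigenvalues cause the term $(m/t)^p$, which is best reduced by one large block. With a single block size, this variance bound never gives a dimension below $n^{1-1/(p-1)}\varepsilon^{-2}$.

We therefore use blocks of geometrically increasing sizes. In each block we discard the eigenvalues below a threshold and sum the $p$-th powers of the rest. These statistics are biased, but we combine them in a telescoping sum that ends with an unbiased estimator, so the biases cancel exactly. The main lemma shows that each thresholded statistic is close to an average over rows and pairs of rows of the sketching matrix. Such an average cancels when a block is compared with its half-size sub-blocks, so the larger blocks need few repetitions.

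Telescoping and comparison with half-samples are standard in multilevel Monte Carlo [5]. Related ideas have been used for trace estimation from matrix-vector products [6] and for bias reduction in covariance functionals [7]. What is new here is the thresholded construction and its second-order analysis (Lemma 6.2), which loses no logarithmic factor.

**Open Question 1:** Does the upper bound in Theorem 1.1(b) extend to $\delta<e^{-m}$? Our proof needs the noise in every block to stay below its threshold.

**Open Question 2:** Can the optimal dimension be attained with sparse sketching matrices, as was done for the earlier bound in [2]?

## 2 Preliminaries

**Notation.** Constants may depend on $p$, and $a\lesssim b$ means $a=O(b)$. We assume that $n$ is large in terms of $p$; otherwise Theorem 1.1 is trivial. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, $|\cdot|$ for Euclidean length, and $\|X\|_{L^q}=(\mathbb E|X|^q)^{1/q}$. Matrices carry the Frobenius inner product. By $\mathcal G_t$ we denote the law of a $t\times n$ matrix with i.i.d. $N(0,1/t)$ entries.

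**Schatten norms.** We use Hölder's inequality for Schatten norms. It implies that a symmetric $A$ with $\|A\|_p\le1$ satisfies
$$\|A^a\|_F^2\le\max\{1,n^{1-2a/p}\}\le m\qquad(a=1,2,\dots).\tag{2.1}$$
We also use McCarthy's inequality [13]: $\|A+B\|_p^p\ge\|A\|_p^p+\|B\|_p^p$ for PSD $A,B$ and $p\ge1$.

**Gaussian inequalities.** Let $z$ be a standard Gaussian vector. The following facts are standard [1, 17].

- *Concentration.* If $\varphi$ is 1-Lipschitz, then $\Pr\{\varphi(z)-\mathbb E\varphi(z)>x\}\le e^{-x^2/2}$, and hence $\|\varphi(z)-\mathbb E\varphi(z)\|_{L^q}\lesssim\sqrt q$. If $\Pr\{z\in\Omega\}\ge1/2$, then $\Pr\{\operatorname{dist}(z,\Omega)>x\}\le e^{-x^2/2}$.
- *Poincaré.* $\operatorname{Var}\varphi(z)\le\mathbb E|\nabla\varphi(z)|^2$.
- *Hanson–Wright.* For symmetric $M$, with probability at least $1-2e^{-y}$,
$$|z^TMz-\operatorname{tr}M|\lesssim\sqrt y\,\|M\|_F+y\|M\|.\tag{2.2}$$
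If $\|M\|\le1/4$, then $\mathbb E\exp(z^TMz-\operatorname{tr}M)\le\exp(2\|M\|_F^2)$.
- *Chevet.* For $G\sim\mathcal G_t$ and fixed $Q$, we have $\mathbb E\|GQ\|\lesssim\|Q\|+\|Q\|_F/\sqrt t$.
- *Nets.* There is a set of at most $9^d$ unit vectors $v$ such that $\|M\|\le2\max_v|v^TMv|$ for every symmetric $d\times d$ matrix $M$.

We also need Gaussian decoupling. Let $\mathcal B$ be a bilinear map into a normed space and $z'$ an independent copy of $z$. Then
$$\|\mathcal B(z,z)-\mathbb E\mathcal B(z,z)\|_{L^q}\le2\|\mathcal B(z,z')\|_{L^q}.\tag{2.3}$$
To see this, replace the mean by $\mathcal B(z',z')$ using Jensen's inequality, and change variables to $(z\pm z')/\sqrt2$.

**From sketches to tests.** Call two input distributions $\mathcal L_0,\mathcal L_1$ a *hard pair* if, for some $\mu>0$, each of the following holds with probability at least $1-\delta/2$:
$$\|A\|_p\le\mu\ \text{ under }\mathcal L_0,\qquad \|A\|_p\ge(1+5\varepsilon)\mu\ \text{ under }\mathcal L_1.$$
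For sketches of PSD matrices, both events must also include that $A$ is PSD.

Since $(1-\varepsilon)(1+5\varepsilon)>1+\varepsilon$, an $(\varepsilon,\delta)$-sketch distinguishes a hard pair. By averaging, some fixing of its randomness gives a test whose two error probabilities sum to at most $3\delta$. This sum is at least $1-\sqrt{1-e^{-\mathrm{KL}}}$, where $\mathrm{KL}$ is the Kullback–Leibler divergence between the two laws of the sketch [16, Chapter 2]. Hence $e^{-\mathrm{KL}}\le\min\{6\delta,15/16\}$, and so
$$\mathrm{KL}\gtrsim\ell.\tag{2.4}$$

Increasing $\varepsilon$ or $\delta$ makes the problem easier. To prove a lower bound in terms of $\min\{K,K_0\}$, with $K_0$ large, we may thus assume $K\le K_0$. On symmetric inputs, a fixed $k$-dimensional sketch is equivalent to an orthogonal projection $L$ of rank at most $k$ on the space of symmetric matrices.

**Noise and spikes.** Let $\Gamma$ be a standard Gaussian vector in the space of symmetric $n\times n$ matrices, and put
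$$A_0=5\sqrt n\,I+\Gamma,\qquad \rho=n^{1/2+1/p},\qquad \mu_0=\mathbb E\|A_0\|_p .$$
As $\mathbb E\|\Gamma\|\le2\sqrt n$, we have $5\rho\le\mu_0\le7\rho$. Also $A_0\succeq\sqrt n\,I$ except with probability $e^{-2n}$, which is at most $\delta/4$ when $\delta\ge e^{-n}$. Note that $\|\cdot\|_p$ is 1-Lipschitz for $p\ge2$.

A *spike* is a matrix $Y=uu^T-I/n$ with $u$ uniform on the unit sphere. For symmetric $M$,
$$\mathbb E\langle Y,M\rangle^2\le\frac{2\|M\|_F^2}{n^2},\qquad \mathbb Ee^{\langle Y,M\rangle}\le\exp\Big(\frac{2\|M\|_F^2}{n^2}\Big)\ \text{ if }\|M\|_F\le\frac n4.\tag{2.5}$$
Indeed, let $M^\circ$ be the traceless part of $M$ and write $z=|z|u$. Then $\langle Y,M\rangle=\mathbb E[z^TM^\circ z/n\mid u]$, and Jensen's inequality reduces (2.5) to the Gaussian case.

## 3 Lower Bounds for Bilinear Sketches

### 3.1 Many weak spikes

This subsection applies to all linear sketches and is used again in Section 5.

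**Theorem 3.1.** *Let $L$ be an orthogonal projection of rank at most $k$ on the symmetric matrices. Let $\lambda>0$, and suppose that $\kappa:=(2k\lambda^4/n^4)^{1/3}\le1/36$. For a measurable $\varphi$ with values in $[0,1]$ and independent spikes $Y_1,Y_2,\dots$, set*
$$h_j=-\ln\mathbb E\,\varphi\big(L(\Gamma+\lambda Y_1+\dots+\lambda Y_j)\big).$$
*If $h_0<\infty$, then $\sqrt{1+h_j}\le\sqrt{1+h_0}+9j\sqrt\kappa$ for all $j$.*

*Proof.* Let $y=L\Gamma$, a standard Gaussian vector in the range of $L$, and let $X=\lambda LY$. Summing (2.5) over an orthonormal basis of the range gives $\mathbb E|X|^2\le2k\lambda^2/n^2=\kappa^3n^2/\lambda^2$. So the event $\mathcal E=\{|X|\le\kappa n/\lambda\}$ has probability at least $1-\kappa$. The density of $y+X$ with respect to the law of $y$ is at least
$$\Phi(y)=\mathbb E_X\big[\mathbf 1_{\mathcal E}\,e^{\langle X,y\rangle-|X|^2/2}\big],$$
and $\mathbb E\Phi(y)\ge1-\kappa$.

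Let $X'=\lambda LY'$ be an independent copy of $X$, with corresponding event $\mathcal E'$. Put $\xi=\langle X,X'\rangle=\langle Y',\lambda X\rangle$. On $\mathcal E$, (2.5) gives $\mathbb E[\xi^2\mid X]\le2\kappa^2$ and $\mathbb E[e^{2\xi}\mid X]\le e^{8\kappa^2}$. By the Poincaré and Cauchy–Schwarz inequalities,
$$\operatorname{Var}\Phi\le\mathbb E|\nabla\Phi|^2=\mathbb E[\mathbf 1_{\mathcal E}\mathbf 1_{\mathcal E'}\,\xi e^{\xi}]\le2\kappa .$$
Therefore the set $\Omega=\{\Phi\ge1-\kappa-\sqrt{8\kappa},\ |\nabla\Phi|\le\sqrt{8\kappa}\}$ has measure at least $1/2$.

On $\Omega$ we have $\ln\Phi\ge-\beta$ and $|\nabla\ln\Phi|\le\beta$, where $\beta=6\sqrt\kappa$. The function $\ln\Phi$ is convex, so it lies above its tangent planes at points of $\Omega$. With $g(y)=\operatorname{dist}(y,\Omega)$, this gives
$$\ln\Phi(y)\ge-\beta(1+g(y))\quad\text{for all }y.$$
Gaussian concentration gives $\mathbb Ee^{g^2/4}\le2$.

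Now let $\psi$ take values in $[0,1]$, with $\mathbb E\psi(y)=e^{-h}$. Let $Q$ have density $e^h\psi$ with respect to the law of $y$. By Jensen's inequality,
$$(\mathbb E_Qg)^2\le4\ln\mathbb E_Qe^{g^2/4}\le4(1+h).$$
Using Jensen's inequality again,
$$\mathbb E\psi(y+X)\ge e^{-h}\,\mathbb E_Q\Phi\ge\exp\big(-h-\beta(1+\mathbb E_Qg)\big)\ge\exp\big(-h-3\beta\sqrt{1+h}\big).$$
Apply this to $\psi(y)=\mathbb E\varphi(y+\lambda LY_1+\dots+\lambda LY_j)$. We obtain $h_{j+1}\le h_j+3\beta\sqrt{1+h_j}$, and hence $\sqrt{1+h_{j+1}}\le\sqrt{1+h_j}+3\beta/2$. □

**Theorem 3.2.** *Let $p>2$ be real. Every linear $(\varepsilon,\delta)$-sketch, even one for PSD inputs only, has dimension $k\gtrsim m^2\min\{K,n\}^{2/p}$.*

*Proof.* Assume $K\le n$, so that $\delta\ge e^{-n}$. Let $w=\lceil\sqrt\ell\,\rceil$ and $\lambda=b\rho(\varepsilon/w)^{1/p}$ for a large constant $b$. We claim that $A_0$ and $A_1=A_0+\lambda(Y_1+\dots+Y_w)$ form a hard pair.

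With probability at least $1-\delta/2$ we have $A_0\succeq\sqrt n\,I$ and
$$\big|\|A_0\|_p-\mu_0\big|\lesssim\sqrt\ell=\varepsilon\sqrt K=o(\varepsilon\rho).$$
Since $w/\varepsilon\le2\sqrt n$, we also have
$$\lambda w/n=b\varepsilon\sqrt n\,\big(w/(\varepsilon n)\big)^{1-1/p}=o(\varepsilon\sqrt n).$$
On this event, $\|A_0\|_p\le\mu:=(1+\varepsilon)\mu_0$, and $A_0-(\lambda w/n)I$ is PSD with norm at least $(1-\varepsilon)\mu_0$. Adding the $w$ matrices $\lambda u_iu_i^T$ to the latter gives $A_1$. So $A_1$ is PSD, and McCarthy's inequality gives, for large $b$,
$$\|A_1\|_p^p\ge(1-\varepsilon)^p\mu_0^p+b^p\varepsilon\rho^p\ge(1+5\varepsilon)^p\mu^p.$$
This proves the claim.

Fix a test for this pair, and let $\varphi(y)$ indicate that it answers "$A_0$" on the sketch $y+5\sqrt n\,LI$. Then $(1-e^{-h_0})+e^{-h_w}\le3\delta$. Hence $h_0\le\ln4$ and $e^{-h_w}\le3\delta e^{-h_0}$, so $h_w\ge h_0+\ell/5$. It follows that
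$$\sqrt{1+h_w}-\sqrt{1+h_0}\ge\sqrt{3+\ell/5}-\sqrt3\gtrsim w.$$
Theorem 3.1 now forces $\kappa\gtrsim1$. Thus $k\gtrsim n^4/\lambda^4\gtrsim m^2(w/\varepsilon)^{4/p}\ge m^2K^{2/p}$. □

### 3.2 Rank-one inputs

**Theorem 3.3.** *For real $p>2$, every bilinear $(\varepsilon,\delta)$-sketch has $rs\gtrsim\min\{n^2,\ m^2K^{2/p}+K^2\}$.*

*Proof.* By Theorem 3.2 it is enough to show that $r,s\gtrsim\min\{K,n\}$. Assume $K\le cn$ for a small constant $c$, and let $z\sim N(0,I_n)$. With probability at least $1-\delta/2$ we have $|z|\in(1\pm\varepsilon/10)\mathbb E|z|$. Hence $ze_1^T$ and $(1+10\varepsilon)ze_1^T$ form a hard pair.

For fixed $S$ and $T$, the sketch depends only on the projection of the first column onto the row space of $S$. The divergence between $N(0,I_r)$ and $N(0,(1+10\varepsilon)^2I_r)$ is $O(r\varepsilon^2)$, so (2.4) gives $r\gtrsim K$. Transposing the inputs gives $s\gtrsim K$. □

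## 4 Bilinear Sketch Algorithms

In this section and Section 6, $p\ge3$ is an integer and $A$ is symmetric with $\operatorname{tr}A^p=\|A\|_p^p$. This covers PSD inputs. For even $p$ and arbitrary $A$, we pass as in [2] to
$$\tilde A=\begin{pmatrix}0&A\\A^T&0\end{pmatrix},\qquad \operatorname{tr}\tilde A^p=\|\tilde A\|_p^p=2\|A\|_p^p .$$
If $G=(G',G'')$, then $G\tilde AG^T$ is $G'AG''^T$ plus its transpose, so bilinearity is preserved. Doubling $n$ affects only constants. It suffices to approximate $\operatorname{tr}A^p$ within a factor $1\pm\varepsilon$.

For independent $G_1,\dots,G_p\sim\mathcal G_t$, the estimator of [2] is
$$Z_t=\operatorname{tr}\big((G_pAG_1^T)(G_1AG_2^T)\cdots(G_{p-1}AG_p^T)\big).\tag{4.1}$$

**Algorithm 1** The bilinear sketch.

1. Set $t=\lceil C(K+mK^{1/p})\rceil$, where $C$ is a large constant.
2. Stack independent $G_1,\dots,G_p\sim\mathcal G_t$ into a matrix $G$, and store $GAG^T$.
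3. Return $Z_t$.

**Theorem 4.1.** *Algorithm 1 has dimension $O(m^2K^{2/p}+K^2)$. With probability at least $1-\delta$, its output lies in $(1\pm\varepsilon)\|A\|_p^p$.*

The proof rests on the following moment bound, proved in Appendix A.

**Lemma 4.1.** *Let $2\le q\le4t$, and let $E_1,\dots,E_p$ be independent copies of $G^TG-I$, where $G\sim\mathcal G_t$. For every $M$,*
$$\|\operatorname{tr}(ME_1)\|_{L^q}\lesssim\sqrt{q/t}\,\|M\|_F.\tag{4.2}$$
*If $2\le j\le p$, $\|M_i\|\le1$ and $\|M_i\|_F^2\le2t$ for all $i$, then*
$$\|\operatorname{tr}(M_1E_1\cdots M_jE_j)\|_{L^q}\lesssim\sqrt q\,\Big(\prod_{i=1}^j\frac{\|M_i\|_F}{\sqrt t}+\frac{\sqrt q}t\Big).\tag{4.3}$$

*Proof of Theorem 4.1.* Suppose first only that $\|A\|_p\le1$, $t\ge m$ and $2\le q\le4t$. With $E_i=G_i^TG_i-I$ we have $Z_t=\operatorname{tr}\prod_{i=1}^pA(I+E_i)$. In particular, $\mathbb EZ_t=\operatorname{tr}A^p$.

Expand the product. A term with $j\ge2$ factors $E_i$ has the form in (4.3), with $M_i=A^{a_i}$, $a_i\ge1$ and $\sum a_i=p$. We bound $t^{-j}\prod_i\|A^{a_i}\|_F^2$ using (2.1). If some $a_i\ge p/2$, it is at most $m^{j-1}/t^j\le m/t^2$. Otherwise it is at most $n^{j-2}/t^j$, which is geometric in $j$ and hence at most $\max\{t^{-2},(m/t)^p\}$. Therefore
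$$\Big\|Z_t-\operatorname{tr}A^p-\sum_{i=1}^p\operatorname{tr}(A^pE_i)\Big\|_{L^q}\lesssim\sqrt q\,\Big(\frac{\sqrt m+\sqrt q}t+\Big(\frac mt\Big)^{p/2}\Big).\tag{4.4}$$

By homogeneity, take $\|A\|_p=1$. Let $q=2\ell$, and let $t$ be as in the algorithm. By (4.2) and (4.4),
$$\|Z_t-1\|_{L^q}\lesssim\sqrt\ell\,\big(t^{-1/2}+(m/t)^{p/2}\big)\lesssim\varepsilon/\sqrt C .$$
For large $C$, Markov's inequality gives $\Pr\{|Z_t-1|>\varepsilon\}\le e^{-q}\le\delta$. □

## 5 Lower Bounds for General Linear Sketches

**Theorem 5.1.** *Let $p>2$ be real and $\delta\ge e^{-n}$. Every linear $(\varepsilon,\delta)$-sketch, even one for PSD inputs only, has dimension $k\gtrsim\min\{n^2,mK\}$.*

*Proof.* Since $m\rho^2=n^2$, we may assume $K\le c\rho^2$ for a small constant $c$. Let $\psi(\lambda)=\mathbb E_\Gamma\|A_0+\lambda Y\|_p$. This function is convex, and by orthogonal invariance it does not depend on the spike $Y$.

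Put $\lambda_0=42\rho$ and $\lambda_1=(1+20\varepsilon)\lambda_0$. As $\|Y\|_p\ge1/2$, we have $\psi(\lambda_0)\ge14\rho\ge2\psi(0)$. By convexity,
$$\psi(\lambda_1)\ge\psi(\lambda_0)+20\varepsilon\big(\psi(\lambda_0)-\psi(0)\big)\ge(1+10\varepsilon)\psi(\lambda_0).$$
For $i=0,1$, with probability at least $1-\delta/2$, the matrix $A_0+\lambda_iY$ is PSD and its norm is within $O(\sqrt\ell)\le\varepsilon\rho$ of $\psi(\lambda_i)$. Since $1+9\varepsilon\ge(1+5\varepsilon)(1+\varepsilon)$, these matrices form a hard pair with $\mu=(1+\varepsilon)\psi(\lambda_0)$.

Revealing $Y$ can only increase the divergence between the two sketches. Given $Y$, they are Gaussian vectors with identity covariance whose means differ by $(\lambda_1-\lambda_0)LY$. By (2.5),
$$\mathrm{KL}\le\tfrac12(\lambda_1-\lambda_0)^2\,\mathbb E|LY|^2\lesssim\varepsilon^2\rho^2k/n^2=\varepsilon^2k/m .$$
The result follows from (2.4). □

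We have $mK\le m^2K^{2/p}$ exactly when $K\le n$. Using Theorem 3.2 in that range and Theorem 5.1 outside it gives the following.

**Theorem 5.2.** *Under the assumptions of Theorem 5.1, $k\gtrsim\min\{n^2,\ m^2K^{2/p}+mK\}$.*

## 6 General Linear Sketch Algorithms

### 6.1 The sketch

Assume $\delta\ge e^{-m}$, and put $K'=\min\{K,n\}$. Let $t_0$ and $t_1$ be the least powers of two that are at least $m$ and $mK'^{1/p}$, respectively. A *level* is a power of two $t\in[t_0,t_1]$. Every level satisfies $m\le t\le2mn^{1/p}$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $0$ on $[-1,1]$ and $1$ outside $[-2,2]$. For a level $t$ and a $t\times n$ matrix $G$, define
$$\eta_t=\Big(\frac mt\Big)^{2/5},\qquad f_t(x)=x^p\chi\Big(\frac x{C_0\eta_t}\Big),\qquad F_t(G)=\operatorname{tr}f_t\Big(GAG^T-\frac{\operatorname{tr}A}tI\Big).$$
The constant $C_0$ is fixed in Appendix B.

Index the rows of $G$ by $\mathbb F_2^{\log_2t}$, and let $\mathcal H_t$ be the family of its $2(t-1)$ affine hyperplanes. Each has $t/2$ elements. The affine group is 2-transitive, so averaging over $S\in\mathcal H_t$ gives equal weight to all rows, and equal weight to all ordered pairs of distinct rows. Write $G_S$ for the submatrix formed by the rows in $S$.

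For $G\sim\mathcal G_t$, define
$$\Delta_{t_0}=F_{t_0}(G),\qquad \Delta_t=F_t(G)-\operatorname*{avg}_{S\in\mathcal H_t}F_{t/2}(\sqrt2\,G_S)\quad(t>t_0).$$
These can be computed from $GAG^T$ and $\operatorname{tr}A$. For independent $G_1,\dots,G_p\sim\mathcal G_{t_1}$, define
$$\Delta_*=Z_{t_1}-\frac1p\sum_{i=1}^pF_{t_1}(G_i),$$
where $Z_{t_1}$ uses the same matrices $G_i$. Since $\sqrt2\,G_S\sim\mathcal G_{t/2}$, the expectations telescope:
$$\mathbb E\Delta_*+\sum_t\mathbb E\Delta_t=\operatorname{tr}A^p.\tag{6.1}$$

**Algorithm 2** The multilevel sketch. All sampled matrices are independent, and $C$ is a large constant.

1. Store $\operatorname{tr}A$, and a copy of Algorithm 1 with error $1/2$ and failure probability $\delta/2$.
2. For each level $t$, store $N_t=\lceil CK(m/t)^{11/10}/t\rceil$ copies of $GAG^T$ with $G\sim\mathcal G_t$.
3. Store $N_*=\lceil CK/K'\rceil$ copies of $(G_iAG_j^T)_{i,j\le p}$ with $G_i\sim\mathcal G_{t_1}$.
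4. To decode, let $\zeta$ be twice the output of Algorithm 1. If $\zeta\le0$, return $0$. Otherwise divide all other stored numbers by $\zeta^{1/p}$.
5. Average the $N_t$ values of $\Delta_t$ at each level, and the $N_*$ values of $\Delta_*$. Return $\zeta$ times the sum of these averages.

**Theorem 6.1.** *If $\delta\ge e^{-m}$, Algorithm 2 has dimension $O(m^2K^{2/p}+mK)$. With probability at least $1-\delta$, its output lies in $(1\pm\varepsilon)\|A\|_p^p$.*

### 6.2 Analysis

The case $A=0$ is immediate. Otherwise, condition on the success of Algorithm 1. By linearity and independence, we may then assume that $A$ is a fixed matrix with $1/3\le\|A\|_p^p\le1$.

Let $q_0$ be the least even integer that is at least $\ell+2$, so that $q_0\le2m$. We say that a function $X$ of Gaussian matrices has *spread* $\sigma$ if $X-\mathbb EX=X'+X''$, where $X'$ and $X''$ are mean-zero functions of the same matrices and
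$$\|X'\|_{L^q}\le\sigma\sqrt q\quad(2\le q\le q_0),\qquad \|X''\|_{L^2}\le\sigma e^{-q_0}.$$
Spreads satisfy the triangle inequality, with no independence needed.

**Lemma 6.1.** *(a) Let $X_i$ have spread $\sigma_i$, and suppose that the $X_i$ depend on independent matrices. Then $|\sum_i(X_i-\mathbb EX_i)|\lesssim(\ell\sum_i\sigma_i^2)^{1/2}$ with probability at least $1-\delta/2$.*

*(b) Let $X$ be a $C^1$ function of $G\sim\mathcal G_t$ with polynomially bounded gradient. Suppose that $\|\nabla X\|_F\le\gamma$ on a set $\mathcal E$, and that $\mathbf 1_{\mathcal E^c}\|\nabla X\|_F$ has $L^2$ norm at most $\gamma e^{-q_0}$. Then $X$ has spread $2\gamma/\sqrt t$.*

*Proof.* (a) Put $\sigma^2=\sum\sigma_i^2$. Symmetrize $\sum X_i'$ with random signs, and expand its $q_0$-th power. Only even moments of order at most $q_0$ appear, and those of $X_i'$ are at most those of $N(0,O(\sigma_i^2))$. Hence $\|\sum X_i'\|_{L^{q_0}}\lesssim\sigma\sqrt{q_0}$. Also $\|\sum X_i''\|_{L^2}\le\sigma e^{-q_0}$. Markov's inequality, applied to each sum, gives failure probability at most $2e^{-q_0}\le\delta/2$.

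(b) We use the Maurey–Pisier interpolation [14]. Let $G'$ be an independent copy of $G$, and put $G_\phi=G\sin\phi+G'\cos\phi$. For each $\phi$, the matrices $G_\phi$ and $\dot G_\phi$ are independent with law $\mathcal G_t$. Moreover,
$$X(G)-\mathbb EX=\mathbb E_{G'}\int_0^{\pi/2}\langle\nabla X(G_\phi),\dot G_\phi\rangle\,d\phi .$$
Define $X'$ and $X''$ by inserting $\mathbf 1_{\mathcal E}(G_\phi)$ and $\mathbf 1_{\mathcal E^c}(G_\phi)$ in the integral. Given $G_\phi$, the inner product is $N(0,\|\nabla X(G_\phi)\|_F^2/t)$. Both required bounds follow from the inequalities of Jensen and Minkowski. □

Write the rows of $G$ as $x_1/\sqrt t,\dots,x_t/\sqrt t$. For symmetric $M,M'$, let
$$U(M)=\frac1t\sum_ax_a^TMx_a,\qquad V(M,M')=\frac1{t(t-1)}\sum_{a\ne b}(x_a^TMx_b)(x_a^TM'x_b).$$
Given $\eta>0$, split $A=A_h+A_l$ spectrally, where $A_h$ keeps the eigenvalues of absolute value greater than $\eta$. Define
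$$\Lambda_\eta(G)=p\,V(A_l,A_h^{p-1})+\frac p2\sum_{i=1}^{p-1}V(A_h^i,A_h^{p-i})-p(p-2)\,U(A_h^p).\tag{6.2}$$
This quantity is used only in the analysis. The next lemma is the main technical step, and is proved in Appendix B.

**Lemma 6.2.** *For every level $t$ and every $\eta\in[\eta_t/2,\eta_t]$, the difference $F_t-\Lambda_\eta$ has spread $O(\eta^{3/2}/\sqrt t)$.*

**Lemma 6.3.** *Each $\Delta_t$ has spread $O((m/t)^{3/5}/\sqrt t)$, and $\Delta_*$ has spread $O(1/\sqrt{K'})$.*

*Proof.* Let $t>t_0$ and $\eta=\eta_t$. Since $U$ and $V$ are averages over rows and over pairs of rows,
$$\Lambda_\eta(G)=\operatorname*{avg}_{S\in\mathcal H_t}\Lambda_\eta(\sqrt2\,G_S).$$
So $\Delta_t$ is unchanged if we subtract $\Lambda_\eta$ from both $F_t$ and $F_{t/2}$. Lemma 6.2 applies with this $\eta$ at both levels, which proves the claim for $t>t_0$.

For the two remaining cases we show that, at every level,
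$$F_t-p\,U(A^p)\ \text{ has spread }\ O(\sqrt m/t).\tag{6.3}$$
Put $E_S=2G_S^TG_S-I$. Then $V(M,M')$ is the average of $\operatorname{tr}(M(I+E_S)M'(I+E_{S^c}))$ over $S\in\mathcal H_t$. When $M$ and $M'$ commute, this gives
$$V(M,M')=2U(MM')-\operatorname{tr}(MM')+\operatorname*{avg}_{S\in\mathcal H_t}\operatorname{tr}(ME_SM'E_{S^c}).$$
Every pair in (6.2) commutes and has $\|M\|_F\|M'\|_F\le\sqrt m$ by (2.1), since one of the two exponents is at least $p/2$. By (4.3), applied with $t/2$ rows, the last average has spread $O(\sqrt m/t)$.

Now $A_lA_h=0$ and $p(p-1)-p(p-2)=p$. Hence $\Lambda_\eta-pU(A_h^p)$ has spread $O(\sqrt m/t)$. Also $\|A_l^p\|_F\le\eta^{p/2}$, so $U(A_l^p)$ has spread $O(\eta^{3/2}/\sqrt t)$ by (4.2). For $\eta=\eta_t$ we have $\eta^{3/2}/\sqrt t\le\sqrt m/t$, and (6.3) follows from Lemma 6.2.

By (6.3) and (4.2), $\Delta_{t_0}$ has spread $O(1/\sqrt{t_0})$. This is the claimed bound because $t_0<2m$.

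Finally, compare (4.4) with (6.3). The linear terms $\sum_i\operatorname{tr}(A^pE_i)$ cancel in $\Delta_*$, which therefore has spread $O(\sqrt m/t_1+(m/t_1)^{p/2})$. Both terms are at most $1/\sqrt{K'}$, since $t_1\ge mK'^{1/p}$ and $m\ge K'^{1-2/p}$. □

*Proof of Theorem 6.1.* By (6.1), the sum of the averages in Step 5 has mean $\operatorname{tr}A^p$. By Lemma 6.3, the squared spreads of its independent summands add up to at most a constant times
$$\sum_t\frac{(m/t)^{6/5}}{tN_t}+\frac1{K'N_*}\le\frac1{CK}\Big(\sum_t(m/t)^{1/10}+1\Big)\lesssim\frac1{CK}.$$
By Lemma 6.1(a), the error is $O(\varepsilon/\sqrt C)\le\varepsilon/3$ with probability at least $1-\delta/2$. Together with the failure probability of Step 1, this proves correctness.

It remains to count measurements. Step 1 uses $O(m^2\ell^{2/p}+\ell^2)=O(m^2K^{2/p})$, as $\ell\le m$. Step 2 uses
$$\sum_tN_tt^2\le\sum_t\big(CKm(m/t)^{1/10}+t^2\big)\lesssim mK+m^2K^{2/p}.$$
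Step 3 uses $O((K/K')\,m^2K'^{2/p})$. This is $O(m^2K^{2/p})$ if $K\le n$, and $O(mK)$ if $K>n$. □

## References

[1] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities.* Oxford University Press, 2013.

[2] V. Braverman, S. R. Chestnut, R. Krauthgamer, Y. Li, D. P. Woodruff, and L. F. Yang. Matrix norms in data streams: Faster, multi-pass and row-order. In *ICML*, 2018. arXiv:1609.05885.

[3] C. Dwork and A. Roth. The algorithmic foundations of differential privacy. *Foundations and Trends in Theoretical Computer Science*, 9(3–4), 2014.

[4] S. Ganguly and D. P. Woodruff. High probability frequency moment sketches. In *ICALP*, 2018. arXiv:1805.10885.

[5] M. B. Giles. Multilevel Monte Carlo methods. *Acta Numerica*, 24:259–328, 2015.

[6] E. Hallman and D. Troester. A multilevel approach to stochastic trace estimation. arXiv:2103.10516, 2021.

[7] V. Koltchinskii. Estimation of trace functionals and spectral measures of covariance operators in Gaussian models. Preprint, 2024.

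[8] W. Kong and G. Valiant. Spectrum estimation from samples. *Annals of Statistics*, 45(5), 2017.

[9] Y. Li, H. Lin, and D. P. Woodruff. Optimal sketching for residual error estimation for matrix and vector norms. arXiv:2408.08494, 2024.

[10] Y. Li, H. L. Nguyễn, and D. P. Woodruff. On sketching matrix norms and the top singular vector. In *SODA*, pages 1562–1581, 2014.

[11] Y. Li, H. L. Nguyễn, and D. P. Woodruff. On approximating matrix norms in data streams. *SIAM J. Comput.*, 48(6):1643–1697, 2019.

[12] Y. Li and D. P. Woodruff. Tight bounds for sketching the operator norm, Schatten norms, and subspace embeddings. In *APPROX/RANDOM*, 2016. Corrected version: arXiv:2202.09797.

[13] C. A. McCarthy. $c_p$. *Israel J. Math.*, 5:249–271, 1967.

[14] G. Pisier. Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Math. 1206. Springer, 1986.

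[15] M. Talagrand. *Spin Glasses: A Challenge for Mathematicians.* Springer, 2003.

[16] A. B. Tsybakov. *Introduction to Nonparametric Estimation.* Springer, 2009.

[17] R. Vershynin. *High-Dimensional Probability.* Cambridge University Press, 2018.

[18] L. F. Yang. Near-optimal bounds for sketching the Schatten norms. arXiv:2608.22247, 2026.

# Appendices

## A Proof of Lemma 4.1

Put $\nu(Q)=\|Q\|+\|Q\|_F/\sqrt t$. Since $q\le4t$, Chevet's inequality and Gaussian concentration give, for fixed $Q$,
$$\big\|\,\|GQ\|\,\big\|_{L^q}\lesssim\nu(Q),\qquad \big\|\,\|GQ\|_F\big\|_{L^q}\lesssim\|Q\|_F.\tag{A.1}$$
By (2.3), in any seminorm we may replace $E=G^TG-I$ by $G^TG'$ at the cost of a factor 2, where $G'$ is an independent copy of $G$. Given $G$, the variable $\operatorname{tr}(MG^TG')$ is $N(0,\|GM^T\|_F^2/t)$. With (A.1), this proves (4.2).

Now fix $P$ and $Q$. Given $G$, the variable $\|PG^TG'Q\|_F$ has mean at most $\|GP^T\|_F\|Q\|_F/\sqrt t$. As a function of $\sqrt t\,G'$, it is Lipschitz with constant $\|GP^T\|\|Q\|/\sqrt t$. Hence
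$$\big\|\,\|PEQ\|_F\big\|_{L^q}\lesssim\frac{\|P\|_F\|Q\|_F}{\sqrt t}+\sqrt{\frac qt}\,\nu(P)\|Q\|.\tag{A.2}$$
Also $\|PG^TG'Q\|\le\|GP^T\|\,\|G'Q\|$. Combining this with (A.1) and (A.2),
$$\|\nu(PEQ)\|_{L^q}\lesssim\nu(P)\nu(Q).\tag{A.3}$$

Let $Q_1=M_1$ and $Q_{i+1}=Q_iE_iM_{i+1}$. Then $Q_i$ is independent of $E_i$. As $\nu(M_i)\le3$, (A.3) gives $\|\nu(Q_i)\|_{L^q}\lesssim1$ for all $i$. Let $\alpha_i$ be the $L^q$ norm of $\|Q_i\|_F$. By (A.2),
$$\alpha_{i+1}\lesssim\alpha_i\frac{\|M_{i+1}\|_F}{\sqrt t}+\sqrt{\frac qt},\qquad\text{so}\qquad \alpha_j\lesssim\sqrt t\prod_{i=1}^j\frac{\|M_i\|_F}{\sqrt t}+\sqrt{\frac qt}.$$
Applying (4.2) to $\operatorname{tr}(Q_jE_j)$, conditionally on $Q_j$, gives (4.3). □

## B Proof of Lemma 6.2

We show that, outside an event of probability $e^{-12m}$, the gradients of $F_t$ and $\Lambda_\eta$ are both close to one explicit matrix. The notation $O_F(\gamma)$ stands for a matrix of Frobenius norm $O(\gamma)$.

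**Setup.** Put $\theta=m/t$. Then $n^{-1/p}/2\le\theta\le1$ and $\eta\asymp\theta^{2/5}$. Since $m=n^{(p-2)/p}\gtrsim\theta^{-(p-2)}$, we have $t\gtrsim\theta^{-(p-1)}\gtrsim\eta^{-5(p-1)/2}$. Also $5(p-1)/2\ge p+2$ for $p\ge3$. Hence
$$m\lesssim t\eta^2,\qquad \eta^{-p}\lesssim t\eta^2.\tag{B.1}$$

By rotational invariance we may take $A=\operatorname{diag}(D,R)$ diagonal, where the $d\times d$ block $D$ holds the eigenvalues of absolute value greater than $\eta$. Either block may be empty. Then
$$\|R\|\le\eta,\qquad \|R\|_F^2\le m,\qquad \sum_j|D_{jj}|^b\le\max\{1,\eta^{b-p}\}\quad(b\ge0).\tag{B.2}$$
In particular $|\operatorname{tr}D|\le d\le\eta^{-p}\lesssim t\eta^2$, and $\|D\|_F^2\lesssim t\eta^4$.

Split the columns of $G$ accordingly as $G=(H,J)$, and put
$$E=H^TH-I_d,\qquad \Xi=JRJ^T-\frac{\operatorname{tr}A}tI,\qquad B=HDH^T+\Xi .$$
Then $F_t(G)=\operatorname{tr}f_t(B)$. Below, $\operatorname{diag}(M)$ is the diagonal part of $M$, and $\operatorname{off}(M)=M-\operatorname{diag}(M)$.

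**Lemma B.1.** *The following hold together on an event $\mathcal E$ of probability at least $1-e^{-12m}$.*

1. *$\|E\|$, $\|JR\|$ and $\|\Xi\|$ are $O(\eta)$. In particular $\|H\|=O(1)$.*
2. *$\|\operatorname{diag}(\Xi)\|$ and $\|H^T\Xi H\|$ are $O(\eta^2)$.*
3. *$\operatorname{diag}(HD^iH^T)=\frac{\operatorname{tr}D^i}tI+O_F(\eta^2)$ for $1\le i\le p-1$.*

*Proof.* By (B.1) we can choose $x\asymp t\eta^2$ with $x\ge13m\ge\ln t$. It suffices to show that each bound fails with probability $O(e^{-x})$.

For a unit vector $v\in\mathbb R^d$, the variable $v^TEv$ is distributed as $(|z|^2-t)/t$ with $z\sim N(0,I_t)$. Applying (2.2) on a net, with $y=x+d\ln9\lesssim t\eta^2$, gives $\|E\|\lesssim\eta$. Chevet's inequality and concentration give $\|JR\|\lesssim\eta+\sqrt{m/t}+\eta\sqrt{x/t}\lesssim\eta$.

For a unit vector $v\in\mathbb R^t$, we have $v^T\Xi v=(z^TRz-\operatorname{tr}R)/t-\operatorname{tr}D/t$, where $z=\sqrt t\,J^Tv$ is standard Gaussian. By (2.2), except with probability $2e^{-y}$,
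$$|v^T\Xi v|\lesssim(\sqrt{ym}+y\eta)/t+\eta^2 .$$
Taking $y=x+t\ln9\lesssim t$ on a net bounds $\|\Xi\|$. Taking $y=x+\ln t\lesssim t\eta^2$ on the coordinate vectors bounds $\|\operatorname{diag}(\Xi)\|$.

Condition on a $J$ for which these two bounds hold. Then $|\operatorname{tr}\Xi|\lesssim t\eta^2$ and $\|\Xi\|_F\lesssim\sqrt t\,\eta$. For a unit $v\in\mathbb R^d$, the variable $v^TH^T\Xi Hv$ is distributed as $z^T\Xi z/t$. Applying (2.2) on a net, with $y=x+d\ln9$, gives $\|H^T\Xi H\|\lesssim\eta^2$.

For the third claim we bound the $L^x$ norm of the error and use Markov's inequality. By (2.3), it suffices to consider the length of the vector $(h_a^TD^ih_a')_{a\le t}$, where the $h_a$ are the rows of $H$ and the $h_a'$ are independent copies. Given $H$, this vector has independent Gaussian coordinates. The conditional $L^x$ norm of its length is therefore
$$O\Big(\frac{\|HD^i\|_F+\sqrt x\,\max_a|D^ih_a|}{\sqrt t}\Big).$$
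By concentration, $\|HD^i\|_F$ has $L^x$ norm $O(\|D\|_F)$, and each $|D^ih_a|$ has $L^x$ norm $O((\|D\|_F+\sqrt x)/\sqrt t)$. Taking the maximum costs a factor $t^{1/x}\le e$. As $x\lesssim t$, the total is $O(\|D\|_F/\sqrt t+x/t)=O(\eta^2)$. □

The constants in Lemma B.1 do not involve $f_t$. We fix $C_0$ so that $\|\Xi\|\le C_0\eta$ on $\mathcal E$. Put $\tau=C_0\eta_t$, and write
$$f_t'(x)=px^{p-1}-g(x).$$
Then $f_t'$ vanishes on $[-\tau,\tau]$, and $\sup|g|\lesssim\eta^{p-1}$.

We repeatedly use the following consequence of Hölder's inequality and (B.2). Consider a product of boundedly many matrices, of which $b\ge1$ equal $D$, another $a$ have norm $O(\eta)$, and the rest have norm $O(1)$. Its Frobenius norm is at most a constant times
$$\eta^a\|D\|_{2b}^b\le\eta^a\max\{1,\eta^{b-p/2}\}.\tag{B.3}$$

Define $\Psi=(\Psi_H,\Psi_J)$ by
$$\Psi_H=HD^p+\sum_{i=1}^{p-1}HD^iED^{p-i}+\Xi HD^{p-1},\qquad \Psi_J=HD^{p-1}H^TJR .$$

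**Lemma B.2.** *On $\mathcal E$, $\nabla F_t=2p\Psi+O_F(\eta^{3/2})$.*

*Proof.* The gradient is $2f_t'(B)GA=2\big(f_t'(B)HD,\ f_t'(B)JR\big)$. We treat the two blocks in turn.

*The block of $H$.* By (B.3), $g(B)HD=O_F(\eta^{p/2})$. Expand $B^{p-1}HD$ into words in $HDH^T$ and $\Xi$. A word with $a$ factors $\Xi$ has $p-a$ factors $D$.

- If $a\ge2$, the word is $O_F(\eta^2+\eta^{p/2})$ by (B.3).
- If $a=1$ and $\Xi$ is not leftmost, the word contains $H^T\Xi H$, and is $O_F(\eta^2)$.
- If $a=1$ and $\Xi$ is leftmost, the word is $\Xi HD((I+E)D)^{p-2}=\Xi HD^{p-1}+O_F(\eta^2)$.
- If $a=0$, the word is $HD((I+E)D)^{p-1}=HD^p+\sum_{i=1}^{p-1}HD^iED^{p-i}+O_F(\eta^2)$.

As $p\ge3$, we obtain $f_t'(B)HD=p\Psi_H+O_F(\eta^{3/2})$.

*The block of $J$.* Since $\|JR\|\lesssim\eta$, it suffices to prove
$$f_t'(B)=pHD^{p-1}H^T+O_F(\eta^{1/2}).\tag{B.4}$$
We have $\|\Xi\|\le\tau$, and $HDH^T$ has rank at most $d$. By Weyl's inequality, $B$ has at most $d$ singular values above $\tau$. So $f_t'(B)$ has rank at most $d$.

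Let $\Pi$ be the orthogonal projection onto the sum of the ranges of $f_t'(B)$ and $H$. It has rank at most $2d$, and
$$f_t'(B)-pHD^{p-1}H^T=\Pi\big[p(B^{p-1}-HD^{p-1}H^T)-g(B)\big].$$
Both $\Pi g(B)$ and $\Pi\,\Xi^{p-1}$ are $O_F(\sqrt d\,\eta^{p-1})=O_F(\eta^{p/2-1})$. By (B.3), each word of $B^{p-1}$ with between $1$ and $p-2$ factors $\Xi$ is $O_F(\eta+\eta^{p/2-1})$. The remaining word is $(HDH^T)^{p-1}=HD^{p-1}H^T+O_F(\eta)$. This proves (B.4). □

**Lemma B.3.** *On $\mathcal E$, $\nabla\Lambda_\eta=2p\Psi+O_F(\eta^2)$.*

*Proof.* Let $c_t=t/(t-1)$. We have $V(M,M')=c_t\langle\operatorname{off}(GMG^T),\operatorname{off}(GM'G^T)\rangle$, so
$$\nabla V(M,M')=2c_t\big[\operatorname{off}(GM'G^T)GM+\operatorname{off}(GMG^T)GM'\big].$$
Also $\nabla U(M)=2GM$. Therefore
$$\frac{\nabla_H\Lambda_\eta}{2p}=c_t\operatorname{off}(\Xi)HD^{p-1}+c_t\sum_{i=1}^{p-1}\operatorname{off}(HD^iH^T)HD^{p-i}-(p-2)HD^p,$$
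$$\frac{\nabla_J\Lambda_\eta}{2p}=c_t\operatorname{off}(HD^{p-1}H^T)JR .$$
If we replace $c_t$ by $1$ and each $\operatorname{off}(M)$ by $M$, we get exactly $\Psi$, because $H^TH=I+E$. We bound the effect of these replacements.

First, $\operatorname{diag}(\Xi)HD^{p-1}=O_F(\eta^2)$. Next, (B.2) gives $|\operatorname{tr}D^i|\le\eta^{i-p}$ and $\|D^{p-i}\|_F\le\eta^{-i}$, while $\|JR\|_F\lesssim\sqrt t\,\eta$. By the third part of Lemma B.1,
$$\operatorname{diag}(HD^iH^T)HD^{p-i}=O_F(\eta^2+\eta^{-p}/t),$$
$$\operatorname{diag}(HD^{p-1}H^T)JR=O_F(\eta^3+t^{-1/2}).$$
Both are $O_F(\eta^2)$ by (B.1). Finally, these estimates and (B.3) show that every matrix multiplied by $c_t$ is $O_F(1)$, and $c_t-1\lesssim1/t\lesssim\eta^2$. □

*Proof of Lemma 6.2.* Let $X=F_t-\Lambda_\eta$. By Lemmas B.2 and B.3, $\|\nabla X\|_F\lesssim\eta^{3/2}$ on $\mathcal E$.

For every $G$ we have $\|B\|\le n+\|G\|_F^2$, and $|f_t'(x)|\lesssim|x|^{p-1}$ for all $x$. Hence $\|\nabla X\|_F\lesssim(n+\|G\|_F^2)^p$, which has $L^4$ norm $n^{O(1)}$. By Hölder's inequality,
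$$\big\|\mathbf 1_{\mathcal E^c}\|\nabla X\|_F\big\|_{L^2}\le n^{O(1)}e^{-3m}\le\eta^{3/2}e^{-q_0}$$
for large $n$, since $q_0\le2m$ and $\eta\ge n^{-O(1)}$. Lemma 6.1(b) completes the proof. □
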